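\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\bm{g}}
\newcommand{\one}{\bm{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf Designing Exact and Optimal\\ Linearized Potential Functions\\ for Mean Field Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

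\begin{abstract}
Entropy-regularized training of a mean field neural network is a nonlinear problem, because its potential function depends on the unknown distribution. A linearized potential removes this dependence, but the known ones change the minimizer. In this paper, we show that this change can be avoided. For bounded neurons and any smooth convex loss, we construct a linearized potential on a network of random width, with finite mean, for which the law of a neuron converges exponentially to the exact mean field minimizer. For the squared loss at temperature $\tau$, the mean width is $O(\tau^{-2})$. With a fixed width $N$ exactness is impossible, and we determine the best possible error for the squared loss. Once $N\gtrsim\tau^{-1}\ln\tau^{-1}$, an explicit bounded correction of the usual potential lowers the error from order $1/N$ to $e^{-c\tau N}$, and no linearized potential can guarantee less than $e^{-C\tau N}$. All estimates are independent of the dimension and of the number of data.
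\end{abstract}

\begin{center}
\textbf{AMS Subject Classifications}\\[3pt]
35Q84, 60K35, 68T07, 82C32.
\end{center}

\section{Introduction}

\subsection{Problem Backgrounds and Settings}

A network with one hidden layer is an average of neurons $h_x$ with parameters $x\in\R^d$. An example is $h_x(z)=\tanh(x_0)\sigma(x'\cdot z)$, where $x=(x_0,x')$ and $\sigma$ is bounded. In the mean field framework of Mei et al.~\cite{MMN} and Hu et al.~\cite{HRSS}, one minimizes
\begin{equation}\label{eq:F}
\mathcal F(\mu):=\E_{(Z,Y)\sim\mathcal D}\left[\ell\left(\int h_x(Z)\,d\mu(x),Y\right)\right]
+\frac\lambda2\int|x|^2d\mu+\tau\int\ln\frac{d\mu}{dx}\,d\mu
\end{equation}
over probability measures, where $\lambda,\tau>0$. Chizat~\cite{Chi} and Nitanda et al.~\cite{NWS} proved that the Wasserstein gradient flow converges exponentially to the minimizer $\mu^*$. The potential of this flow depends on its solution.

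Akiyama~\cite{Ak} proposed to replace the loss of the average in \eqref{eq:F} by the average of the loss. This produces the linearized potential
\begin{equation}\label{eq:Ak}
\E_{(Z,Y)\sim\mathcal D}[\ell(h_x(Z),Y)]+\frac\lambda2|x|^2 .
\end{equation}
Training is then described by a linear Kolmogorov--Fokker--Planck equation, which can be studied with Csisz\'ar type of Tsallis entropy. However, its equilibrium is not $\mu^*$. For instance, take the squared loss, the label $Y=0$, and neurons with values $\pm1$. The first term of \eqref{eq:Ak} is constant and nothing is learned, while $\mu^*$ nearly balances the two signs when $\tau$ is small.

We ask whether a linearized potential can be designed so that it solves the original problem. We allow it to involve finitely many neurons.

\begin{definition}[Linearized potential]\label{def:lin}
A \emph{linearized potential of width $N$} is a function
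\[
V(x_1,\dots,x_N)=U(h_{x_1},\dots,h_{x_N})+\frac\lambda2\sum_{i=1}^N|x_i|^2 .
\]
Here $U$ is bounded and measurable. It may depend on $\ell$, $\mathcal D$, $\tau$ and a bound $M$ for the neurons, but not on $d$, $\lambda$ or the map $x\mapsto h_x$. We write $\pi_V$ for the probability measure proportional to $e^{-V/\tau}$, and $\mu_V$ for the law of $x_1$ under $\pi_V$.

A \emph{random linearized potential} chooses a linearized potential $V^{(j)}$ of width $N_j$ with probability $p_j$, where $p_j$ and $N_j$ obey the same restrictions as $U$. Its mean width is $\sum_jp_jN_j$, and $\mu_V:=\sum_jp_j\mu_{V^{(j)}}$.
\end{definition}

The restriction on $U$ says that the potential sees only the data and the outputs of the neurons that are present. It excludes the circular choice of the first variation at $\mu^*$. The usual example is
\begin{equation}\label{eq:V0}
V_N^0:=N\,\E_{(Z,Y)\sim\mathcal D}\left[\ell\left(\frac1N\sum_{i=1}^Nh_{x_i}(Z),Y\right)\right]+\frac\lambda2\sum_{i=1}^N|x_i|^2,
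\end{equation}
which is \eqref{eq:Ak} when $N=1$.

We summarize what is known about \eqref{eq:V0}. The convergence $\mu_{V_N^0}\to\mu^*$ is a form of propagation of chaos; see \cite{Kook,Nit} for neural networks. For pair interactions at high temperature, Lacker~\cite{La} obtained the sharp order $N^{-2}$ in relative entropy, which corresponds to an error of order $1/N$. The closest work to ours is \cite{Bias}. It identifies the $1/N$ term in the density of $\mu_{V_N^0}$ and corrects it, in one version by multiplying the Gibbs measure by an empirical determinant. For functionals of McKean--Vlasov diffusions, errors of higher polynomial order follow from extrapolation in $N$ with signed weights~\cite{CST}.

Our contributions are the following.
\begin{itemize}
\item We prove that a random linearized potential of finite mean width can satisfy $\mu_V=\mu^*$ exactly. Thus a linear equation in a random finite dimension reaches the minimizer of \eqref{eq:F} at an exponential rate. For the squared loss, the mean width is $O(\tau^{-2})$.
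\item For the squared loss and a fixed width, we give an explicit symmetric potential whose error is $e^{-c\tau N}$, uniformly in the relative density.
\item We prove a matching lower bound for all linearized potentials of fixed width. Hence the exponent $\tau N$ is optimal, and exactness requires randomization.
\end{itemize}
The table shows the position of these results.
\begin{center}
\begin{tabular}{l|c|c|c}
Potential & Width & Error of $\mu_V$ & Reference\\ \hline\hline
average of the loss & $1$ & order $1$ & potential of \cite{Ak}\\
loss of the average & $N$ & order $1/N$ & \cite{La,Bias}\\
determinant correction & $N$ & $1/N$ term removed & \cite{Bias}\\
best possible (squared loss) & $N$ & $e^{-\Theta(\tau N)}$ & {\it This Paper}\\
randomized & finite mean & $0$ & {\it This Paper}
\end{tabular}
\end{center}

Our results concern the law of one neuron; independent runs give independent neurons with this law. As in \cite{Chi}, the neurons are bounded, and the rate of convergence in time is exponentially small in $1/\tau$. We do not study time discretization or the cost of evaluating the potentials.

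Section~\ref{sec:main} defines the explicit potential and states the main theorems. Section~\ref{sec:lem} collects auxiliary lemmas, and Section~\ref{sec:proof} proves the theorems. A Poincar\'e inequality is proved in Appendix~\ref{sec:app}.

\subsection{Notations}

The data distribution $\mathcal D$ is a Borel probability measure on $\mathcal Z\times\mathcal Y$, where $\mathcal Z$ is a subset of a Euclidean space and $\mathcal Y\subset\R$. We set $H:=L^2(\mathcal D)$, with inner product $v\cdot v'$ and norm $|v|$. The map $x\mapsto h_x\in H$ is measurable. On $\mathbb C^n$ the dot product is bilinear. We write $\gamma$ for the Gaussian measure on $\R^d$ with mean zero and covariance $(\tau/\lambda)I$, and $\one:=(1,\dots,1)^\top$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

\paragraph{Entropies.}
Let $\varphi_q(s):=(s^q-1-q(s-1))/(q-1)$ for $1<q\le2$, and $\varphi_1(s):=s\ln s-s+1$. The Csisz\'ar type of Tsallis entropy is $\mathcal E_q(\mu|\nu):=\int\varphi_q(d\mu/d\nu)\,d\nu$. It is jointly convex and decreases when marginals are taken. Since $\varphi_q(s)\le(s-1)^2$, we have $\mathcal E_q\le\mathcal E_2$.

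\paragraph{Functions of Measures.}
Let $\mathcal P(\X)$ be the set of probability measures on $\X$. A function $f$ on $\mathcal P(\X)$ is of class $C^k$ if it is $C^k$ on every finite-dimensional simplex, and its derivatives $D^jf(\nu)[\sigma_1,\dots,\sigma_j]$, $j\le k$, are integrals of bounded measurable kernels against $\sigma_1\otimes\dots\otimes\sigma_j$. We denote by $\|f\|_k$ the supremum of their absolute values over $0\le j\le k$, $\nu\in\mathcal P(\X)$, and differences $\sigma_i$ of two probability measures.

\section{Preliminaries and Main Theorems}\label{sec:main}

\begin{assumption}[Assumptions for $\ell$ and $h$]
All neurons $h_x$ belong to a set $\X\subset H$, and one of the following holds.
\begin{enumerate}
\item[(S)] $\ell(y_1,y_2)=\frac12(y_1-y_2)^2$ and $\X=\{v:\frac12|v-Y|^2\le M\}$. We put $\beta:=8M/\tau$, and enlarge $M$ if necessary so that $\beta\ge1$.
\item[(L)] $\X=\{v:\|v\|_{L^\infty(\mathcal D)}\le M\}$. The function $\ell(\cdot,y)$ is smooth and convex, and each $\partial_1^j\ell$, $j\ge0$, is bounded on $[-M-1,M+1]\times\mathcal Y$.
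\end{enumerate}
\end{assumption}

The logistic loss with bounded labels satisfies the conditions in (L).

For $\nu\in\mathcal P(\X)$, the functional $\mu\mapsto\E[\ell(\int v\,d\mu(v),Y)]+\tau\mathcal E_1(\mu|\nu)$ is strictly convex, and its sublevel sets are weakly compact in $L^1(\nu)$. So it has a unique minimizer $r^*(\cdot\,;\nu)\nu$. By convexity, this is characterized by the first order condition
\begin{equation}\label{eq:fix}
r^*(v;\nu)=\frac{e^{-\theta\cdot v}}{\int e^{-\theta\cdot v'}d\nu(v')},\qquad
\theta=\frac1\tau\partial_1\ell(m,Y),\qquad m=\int v\,r^*(v;\nu)\,d\nu(v).
\end{equation}
This formula defines $r^*(v;\nu)$ for every $v\in\X$. If $\nu$ is the law of $h_x$ under $\gamma$, then $d\mu^*=r^*(h_x;\nu)\,d\gamma$.

For a linearized potential $V$ of width $N$, consider the linear Kolmogorov--Fokker--Planck equation with Gaussian initialization,
\begin{equation}\label{eq:KFP}
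\partial_tw=\triangle w-\tau^{-1}\nabla V\cdot\nabla w,\qquad w(0)=\frac{d\gamma^{\otimes N}}{d\pi_V}.
\end{equation}
Its solution is given by the Markov semigroup of the closed form $\int|\nabla w|^2d\pi_V$ on $H^1(\pi_V)=H^1(\gamma^{\otimes N})$, so no smoothness of $V$ is needed. Let $\mu_t$ be the law of $x_1$ under $w(t)\pi_V$. For a random linearized potential, the choice is made once before training, and $\mu_t$ is the corresponding mixture.

\begin{definition}[Corrected potential]\label{def:VN}
Assume (S), and set $\eps:=\beta/N$ and $g_x:=(h_x-Y)/\sqrt{8M}$, so that $|g_x|\le\frac12$. For $\g=(g_1,\dots,g_k)\in H^k$, let $K:=(\eps\,g_i\cdot g_j)_{i,j}$ and
\[
J(u):=\det\begin{pmatrix}\diag(u)+K&\one\\-\one^\top&0\end{pmatrix}\quad\text{for }u\in(0,\infty)^k,
\]
and let $J(u):=0$ for all other $u\in\R^k$. With a centered Gaussian vector $\Xi$ of covariance $K$, put
\[
a(\g):=\E\int_\R e^{-\sum_i(s+\Xi_i)}J(s\one+\Xi)\,ds .
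\]
The corrected potential is
\[
V_N:=V_N^0-\tau\ln A_N,\qquad A_N:=\frac{N^N}{N!}\,a(g_{x_1},\dots,g_{x_N}).
\]
\end{definition}

This formula comes from a formal calculation. One asks that the partition function equal $e^{-N\min\mathcal F/\tau}$ for every reference measure, and extracts its multilinear coefficient by Lagrange--Good inversion~\cite{Good}. Restricting the resulting integral to $u>0$ makes it positive. The proofs do not use this calculation.

Below, $C_0$ is a sufficiently large absolute constant, $1\le q\le2$, and $\Lambda:=\lambda\tau^{-1}e^{-\beta}$.

\begin{theorem}[Optimal linearization with fixed width]\label{thm:fixed}
Assume (S).
\begin{enumerate}
\item[(i)] If $N\ge C_0\beta\ln(2\beta)$, then $1\le A_N\le e^{\beta/2}$ and
\[
\sup_{x\in\R^d}\left|\frac{d\mu_{V_N}}{d\mu^*}(x)-1\right|\le e^{-N/(100\beta)} .
\]
\item[(ii)] If $N\ge C_0\beta^2$, then the solution of \eqref{eq:KFP} with $V=V_N$ satisfies
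\[
\mathcal E_q(\mu_t|\mu^*)\le4e^{N\beta-\Lambda t}+2e^{-N/(50\beta)} .
\]
\item[(iii)] Let $\beta\ge400$, and let $\mathcal D$ be the point mass at $(z,y)=(1,0)$. For every $N$ and every linearized potential $V$ of width $N$, there is $b\in\R$ such that, for $d=1$ and $h_x(z)=\sqrt{2M}\operatorname{sign}(xz-b)$,
\[
\sup_{E\subset\R\text{ Borel}}|\mu_V(E)-\mu^*(E)|\ge\beta^{-3}e^{-C_0N/\beta}.
\]
\end{enumerate}
\end{theorem}

By (i) and (iii), the smallest worst-case error of a linearized potential of width $N$ is $e^{-\Theta(N/\beta)}$, whenever $\beta\ge400$ and $N\ge C_0\beta\ln(2\beta)$. Randomizing the width removes the remaining error.

\begin{theorem}[Exact linearization]\label{thm:exact}\leavevmode
\begin{enumerate}
\item[(i)] Assume (L). There is a random linearized potential with $\mu_V=\mu^*$. Its mean width is at most $C'$, and $\mathcal E_q(\mu_t|\mu^*)\le C'e^{-\lambda t/C'}$, where $C'$ depends only on $\ell$, $M$ and $\tau$.
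\item[(ii)] Assume (S) and $N\ge C_0\beta^2$. There is a random linearized potential with $\mu_V=\mu^*$ which equals $V_N$ with probability at least $1-e^{-N/(500\beta)}$. Its mean width is at most $N+1$, and
\[
\mathcal E_q(\mu_t|\mu^*)\le e^{N\beta-\Lambda t/6},\qquad
\mathcal F(\mu_t)-\mathcal F(\mu^*)\le(M+\tau)e^{N\beta-\Lambda t/6}.
\]
\end{enumerate}
\end{theorem}

The mean width given by the proof of (i) grows exponentially in $1/\tau$. The polynomial bound in (ii) rests on Theorem~\ref{thm:fixed}.

\section{Some Auxiliary Lemmas}\label{sec:lem}

In the first three lemmas we work in $\R^n$, and no constant depends on $n$. We assume that $\beta\ge1$ and that $\eps=\beta/N$ is smaller than a suitable absolute constant. We put
\[
\delta:=e^{-1/(96\eps)} .
\]
Let $\G$ be the centered Gaussian measure on $\R^n$ with covariance $\eps I$. Fix a smooth function $\chi:\R\to[0,1]$ which vanishes on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$.

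Let $g_1,\dots,g_k$, $k\ge2$, lie in a closed ball $\mathcal B$ of radius $\frac12$. For $(s,\eta)\in\R\times\R^n$, set $u_i:=s+\eta\cdot g_i$. Averages over $i$ are denoted by $\bar g$ and $\bar u$. Let $\E_{\g}$ be the expectation under the probability measure
\[
a(\g)^{-1}e^{-\sum_iu_i}J(u)\,ds\,d\G(\eta).
\]
A superscript $j$, as in $\g^j$ and $J^j$, means that the $j$th vector is removed. Expanding the determinant gives $\partial_{u_j}J=J^j$ on $(0,\infty)^k$.

The next proof shows that this measure is a moment measure in the sense of Cordero-Erausquin and Klartag~\cite{CK}. Identity \eqref{eq:stein} is then the Stein identity of Fathi~\cite{Fa}.

\begin{lemma}[Structure of the correction]\label{lem:struct}
The function $a$ is continuous in $K$, is invariant under a common translation of the $g_i$, and satisfies $1\le k^ka(\g)/k!\le e^{k\eps/2}$. For $(v_0,v)\in\R\times\R^n$, let $X:=v_0(s-1)+\eta\cdot v$. There is a function $\kappa$ such that
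\begin{equation}\label{eq:stein}
\E_{\g}[Xf(X)]=\E_{\g}[\kappa f'(X)],\qquad 0\le\kappa\le\frac{v_0^2\,\bar u}{k}+\eps|v-v_0\bar g|^2,
\end{equation}
for every locally Lipschitz $f$ with $f(X)$, $Xf(X)$ and $\kappa f'(X)$ integrable. For $(v_0,v)=(1,g_j)$, it satisfies $J^j/J=u_j^{-1}-\kappa u_j^{-2}$.
\end{lemma}

\begin{proof}
For $u>0$, $J(u)$ is $k$ times the determinant of the quadratic form $\diag(u)+K$ restricted to $\one^\perp$. This form is positive definite and does not change when the $g_i$ are translated. A translation adds a multiple of $\one$ to $(\eta\cdot g_i)_i$, which is absorbed by $s$. Hence $a$ is invariant. The trace of the form is
\[
(k-1)\bar u+\frac\eps k\sum_{i<j}|g_i-g_j|^2\le(k-1)\left(\bar u+\frac\eps2\right).
\]
The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:dom}
e^{-\sum_i u_i}J(u)\le ke^{-k\bar u}(\bar u+\eps/2)^{k-1}1_{\{\bar u>0\}} .
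\end{equation}
Integrating in $\bar u$ instead of $s$ proves the upper bound for $a$. Continuity follows by dominated convergence, on writing $\Xi$ as $K^{1/2}$ times a standard Gaussian vector.

Put $\vartheta:=(s-1,\eta)$ and $\hat g_i:=(1,g_i)$. On $\Omega:=\{\vartheta:u_i>0\text{ for all }i\}$, define
\[
\psi(\vartheta):=\frac{|\eta|^2}{2\eps}+\sum_i\varphi_1(u_i),\qquad
\nabla^2\psi=\begin{pmatrix}0&0\\0&\eps^{-1}I\end{pmatrix}+\sum_i\frac{\hat g_i\hat g_i^\top}{u_i}\succ0 .
\]
This function is superlinear and has infinite slope at $\partial\Omega$. Thus $\nabla\psi$ is a diffeomorphism from $\Omega$ onto $\R^{1+n}$. Its inverse is $\nabla\psi^*$, where $\psi^*$ is the Legendre conjugate. At $\vartheta^*=\nabla\psi(\vartheta)$ we have
\[
\psi^*(\vartheta^*)=\frac{|\eta|^2}{2\eps}+\sum_i(u_i-1-\ln u_i).
\]
Let $G$ be the matrix with rows $g_i$. Taking Schur complements of the first and of the last diagonal block of
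\[
\begin{pmatrix}\diag(u)&\one&G\\-\one^\top&0&0\\-G^\top&0&\eps^{-1}I\end{pmatrix}
\]
shows that
\begin{equation}\label{eq:Jdet}
J(u)=\eps^n\,u_1\cdots u_k\det\nabla^2\psi .
\end{equation}
Consequently,
\begin{equation}\label{eq:moment}
e^{-\sum_iu_i}J(u)\,ds\,d\G(\eta)=e^{-k}\left(\frac{\eps}{2\pi}\right)^{n/2}e^{-\psi^*(\vartheta^*)}d\vartheta^* .
\end{equation}
For the lower bound on $a$, we may assume $\bar g=0$. By Jensen's inequality, $\psi$ is at least the function $\psi$ associated with $\g=0$. Conjugation reverses this inequality, so \eqref{eq:moment} gives $a(\g)\ge a(0)=k!/k^k$.

Now let $\g$ be general, and put $\hat v:=(v_0,v)$ and $\kappa:=\hat v\cdot(\nabla^2\psi)^{-1}\hat v$. In the variable $\vartheta^*$, we have $X=\partial_{\hat v}\psi^*$ and $\partial_{\hat v}X=\kappa$. Integration by parts in \eqref{eq:moment} gives the identity in \eqref{eq:stein}. For $\hat b=(b_0,b)$, the Cauchy--Schwarz inequality gives
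\[
\hat b\cdot\nabla^2\psi\,\hat b\ge\frac{|b|^2}\eps+\frac k{\bar u}(b_0+b\cdot\bar g)^2 .
\]
Since $\hat b\cdot\hat v=v_0(b_0+b\cdot\bar g)+b\cdot(v-v_0\bar g)$, the bound on $\kappa$ follows. Finally, removing $g_j$ subtracts the rank one matrix $\hat g_j\hat g_j^\top/u_j$ from $\nabla^2\psi$. Hence \eqref{eq:Jdet} gives $J^j/J=u_j^{-1}(1-\kappa/u_j)$.
\end{proof}

\begin{lemma}[Removing one neuron]\label{lem:cavity}
Let $N-2\le k\le N$, $v\in\mathcal B$ and $u_v:=s+\eta\cdot v$. Then
\begin{equation}\label{eq:tail}
\E_{\g}[e^{-u_v}]\ge e^{-1},\qquad \E_{\g}[e^{-2u_v}]\le1,\qquad
\E_{\g}\left[(1+e^{-2u_v})1_{\{u_v\le1/2\}}\right]\le2\delta^2 .
\end{equation}
If $k\ge N-1$, then for each $j$,
\begin{equation}\label{eq:cavity}
a(\g)=(1+O(\delta))\,a(\g^j)\,\E_{\g^j}[e^{-u_j}].
\end{equation}
In particular, $a(\g^j)\le Ca(\g)$.
\end{lemma}

\begin{proof}
We apply \eqref{eq:stein} several times; integrability follows from \eqref{eq:dom}. The choice $f=1$ gives $\E_{\g}u_v=1$. Jensen's inequality then gives the first bound.

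For $t\ge0$, let $L_1(t):=\E_{\g}e^{-t\bar u}$ and $L_2(t):=\E_{\g}e^{-t\eta\cdot(v-\bar g)}$. Exponential test functions in \eqref{eq:stein} give $(1+t/k)L_1'\le-L_1$ and $L_2'\le\eps tL_2$. Therefore
\[
L_1(t)\le(1+t/k)^{-k}\le e^{-t+t^2/(2k)},\qquad L_2(t)\le e^{\eps t^2/2}.
\]
Since $u_v=\bar u+\eta\cdot(v-\bar g)$ and $1/k\le2\eps$, the Cauchy--Schwarz inequality yields $\E_{\g}e^{-tu_v}\le e^{-t+3\eps t^2}$. Taking $t=2$ gives the second bound. Taking $t=1/(12\eps)\ge2$ gives $\E_{\g}e^{t(1/2-u_v)}\le\delta^2$, which implies the third.

Next take $X=u_j-1$ and $f(X)=1/\max(u_j,\frac12)$. By Lemma~\ref{lem:struct},
\[
\E_{\g}\left[\frac{J^j}J1_{\{u_j>1/2\}}\right]
=\E_{\g}\left[\frac{1_{\{u_j>1/2\}}}{u_j}+\frac{u_j-1}{\max(u_j,1/2)}\right]=1+O(\delta^2).
\]
Indeed, the last integrand is bounded, and equals $1$ when $u_j>\frac12$. The left hand side multiplied by $a(\g)$ is $a(\g^j)\E_{\g^j}[e^{-u_j}1_{\{u_j>1/2\}}]$. By \eqref{eq:tail} for $\g^j$, removing the indicator changes this by a factor $1+O(\delta^2)$.
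\end{proof}

For $v,\xi\in\R^n$, we write $e_v(\xi):=e^{-\xi\cdot v-\eps|v|^2/2}$. The next lemma solves a Stein equation approximately. The convexity of the loss enters through the sign of $\beta$ in the matrix $B$ below, and this is why no smallness of $\beta$ is required.

\begin{lemma}[Test functions]\label{lem:test}
Let $\mu$ be a probability measure on the unit ball with mean zero, and let $|v|\le1$. There are smooth functions $b:\R^n\to\R^n$ and $b_0:\R^n\to\R$, with first derivatives of at most exponential growth, such that for all $\xi$,
\begin{gather}
|b|+|b_0|\le C(1+e_v),\label{eq:t1}\\
|\xi\cdot b-\eps\nabla\cdot b-\beta b_0-(1-e_v)|\le C\beta^2\delta\,(1+e_v),\label{eq:t2}\\
\left|\int(g\cdot b-b_0)(\xi+\eps g)\,e_g(\xi)\,d\mu(g)\right|
\le C\beta^2\delta\int(1+e_v)(\xi+\eps g)\,e_g(\xi)\,d\mu(g).\label{eq:t3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\zeta\sim\G$, and let $\E$ denote the expectation in $\zeta$. Put $\omega:=\xi-i\zeta$ and $\phi(z):=\int_0^1e^{-tz}dt$, so that $z\phi(z)=1-e^{-z}$. Define
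\[
\Phi(\omega):=\int e^{-\omega\cdot g}d\mu,\quad
\Phi_1(\omega):=\int g\,e^{-\omega\cdot g}d\mu,\quad
B(\omega):=\Phi(\omega)I+\beta\int\phi(\omega\cdot g)\,gg^\top d\mu .
\]
The matrix $B$ is symmetric. Since $\mu$ has mean zero, $B\omega=\Phi\omega-\beta\Phi_1$ and $\Phi(\xi)\ge1$. Where $B$ is invertible, the holomorphic functions
\[
F:=\phi(\omega\cdot v)\,\Phi\,B^{-1}v,\qquad F_0:=\phi(\omega\cdot v)\,\Phi_1\cdot B^{-1}v
\]
satisfy
\begin{equation}\label{eq:hol}
\omega\cdot F-\beta F_0=1-e^{-\omega\cdot v},\qquad \int(g\cdot F-F_0)\,e^{-\omega\cdot g}d\mu(g)=0 .
\end{equation}

We cut off the region where $B$ may be singular. Let
\[
Q(\xi,\zeta):=\frac1{\Phi(\xi)}\int(1+e^{-\xi\cdot g})\,\chi(|\zeta\cdot g|/2)\,d\mu,\qquad
\Theta:=1-\chi(6\beta Q).
\]
We have $|\nabla Q|\le C$. The Gaussian tail bound gives $\E Q\le4e^{-1/(8\eps)}\le4\delta$. Hence, by Markov's inequality,
\begin{equation}\label{eq:cut}
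\E\,[\,1-\Theta+|\nabla\Theta|\,]\le C\beta^2\delta\qquad\text{for every }\xi .
\end{equation}
For $y\in\R$ and $0\le t\le1$, we have $\cos y\ge\frac12-2\chi(|y|/2)$, $\cos(ty)\ge-\chi(|y|/2)$ and $e^{-ty}\le1+e^{-y}$. On the support of $\Theta$ we also have $Q\le1/(12\beta)$, and so
\[
\Re B\succeq\Phi(\xi)\left(\tfrac12-2Q-\beta Q\right)I\succeq\tfrac14\Phi(\xi)I .
\]
As $B$ is symmetric, $\Re B$ is its Hermitian part. Thus $\|B^{-1}\|\le4/\Phi(\xi)$. Since $|\Phi(\omega)|$ and $|\Phi_1(\omega)|$ are at most $\Phi(\xi)$, we obtain $|F|+|F_0|\le C(1+e_v(\xi))$ on this support.

Define $b:=\Re\E[\Theta F]$ and $b_0:=\Re\E[\Theta F_0]$. Then \eqref{eq:t1} holds, and the regularity follows from the bound on $B^{-1}$.

The operator $\bar\partial:=\nabla_\xi-i\nabla_\zeta$ annihilates holomorphic functions of $\omega$. Gaussian integration by parts in $\zeta$ and \eqref{eq:hol} give
\[
\xi\cdot b-\eps\nabla\cdot b-\beta b_0=\Re\E\left[\Theta(1-e^{-\omega\cdot v})-\eps F\cdot\bar\partial\Theta\right].
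\]
Since $\E e^{-\omega\cdot v}=e_v(\xi)$, \eqref{eq:t2} follows from \eqref{eq:cut}.

For \eqref{eq:t3}, fix $g$, and let $T:=\Theta\,(g\cdot F-F_0)$ and
\[
I_g(t):=e^{\eps(1-t)^2|g|^2/2}\,\E\left[T(\xi+t\eps g,\zeta)\,e^{i(1-t)\zeta\cdot g}\right],\qquad0\le t\le1 .
\]
Another integration by parts gives
\[
I_g'(t)=\eps\, e^{\eps(1-t)^2|g|^2/2}\,\E\left[(g\cdot\bar\partial T)(\xi+t\eps g,\zeta)\,e^{i(1-t)\zeta\cdot g}\right].
\]
Only $\Theta$ contributes to $\bar\partial T$, so \eqref{eq:cut} gives $|I_g'(t)|\le C\beta^2\delta\,(1+e_v)(\xi+\eps g)$. Now $\Re I_g(1)=(g\cdot b-b_0)(\xi+\eps g)$. On the other hand, $I_g(0)e_g(\xi)=\E[T(\xi,\zeta)e^{-\omega\cdot g}]$ has $\mu$-integral zero by \eqref{eq:hol}. This proves \eqref{eq:t3}.
\end{proof}

The following two lemmas are used for exact linearization.

\begin{lemma}[Smooth dependence on the reference measure]\label{lem:smooth}
Under (L), $1/r^*$ and $\|r^*(v;\cdot)\|_5$ are bounded by a constant depending only on $\ell$, $M$ and $\tau$. Under (S), $e^{-\beta/2}\le r^*\le e^{\beta/2}$ and $\|r^*(v;\cdot)\|_5\le e^{C\beta}$.
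\end{lemma}

\begin{proof}
Write \eqref{eq:fix} as $m=T(m,\nu)$. Under (L), we regard this as an equation in $L^\infty(\mathcal D)$. The exponent $\theta\cdot v$ is bounded. The partial derivatives of $T$ of order at most five are bounded, and those in $\nu$ are integrals of bounded kernels. Moreover, $I-D_mT=I+\Sigma\Gamma$. Here $\Sigma$ is the covariance operator of $r^*\nu$, and $\Gamma$ is multiplication by $\tau^{-1}\partial_1^2\ell(m,Y)\ge0$. The inverse is
\[
I-\Sigma\Gamma^{1/2}(I+\Gamma^{1/2}\Sigma\Gamma^{1/2})^{-1}\Gamma^{1/2}.
\]
It is uniformly bounded on $L^\infty$, because the inner inverse is a contraction of $H$ and $\|\Sigma\|_{H\to L^\infty}\le M^2$. The implicit function theorem, uniqueness in \eqref{eq:fix}, and repeated differentiation give the claim.

Under (S), we work in $H$ with the variable $g=(v-Y)/\sqrt{8M}$. Then $r^*$ is proportional to $e^{-\beta m\cdot g}$, where $m=\int g\,r^*d\nu$ and $|m\cdot g|\le\frac14$. The derivatives of $T$ of order at most five are bounded by $e^{C\beta}$, and $(I+\beta\Sigma)^{-1}$ is a contraction. The same argument applies.
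\end{proof}

The next lemma is an infinite-dimensional relative of the Bernoulli factories of Keane--O'Brien~\cite{KO}, Nacu--Peres~\cite{NP} and Holtz--Nazarov--Peres~\cite{HNP}. It uses their idea of telescoping polynomial approximations, together with a randomly chosen level as in~\cite{RG}. For our purpose, each weight must also have integral exactly one.

\begin{lemma}[Exact representation]\label{lem:factory}
Let $r:\X\times\mathcal P(\X)\to[\alpha,\alpha']$ be measurable, with $\alpha>0$. Suppose that $\int r(v;\nu)\,d\nu(v)=1$ and $\|r(v;\cdot)\|_4\le L$ for all $\nu$ and $v$. Then there are probabilities $(p_n)_{n\ge n_0}$ and functions $W_n:\X^n\to[\alpha/2,2\alpha']$ such that $\sum_nnp_n\le CL/\alpha$ and, for every $\nu$ and $v$,
\[
\int W_n\,d\nu^{\otimes n}=1,\qquad \sum_np_n\int W_n(v,\cdot)\,d\nu^{\otimes(n-1)}=r(v;\nu).
\]
\end{lemma}

\begin{proof}
Note that $\alpha\le1\le\min(\alpha',L)$. Define
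\[
r_1(v;\nu):=Dr(v;\nu)[\delta_v-\nu]+\frac12\int D^2r(v;\nu)[\delta_y-\nu,\delta_y-\nu]\,d\nu(y).
\]
Then $\|r_1(v;\cdot)\|_2\le CL$. Differentiate $\int r\,d\nu=1$ twice in the direction $\delta_y-\nu$, and integrate in $y$ against $\nu$. This gives $\int r_1(v;\nu)\,d\nu(v)=0$.

Let $\nu_n$ be the empirical measure of $v_1,\dots,v_n$, and set
\[
k_n(v_1,\dots,v_n):=r(v_1;\nu_n)-\frac1nr_1(v_1;\nu_n).
\]
The symmetrization of $k_n$ is identically $1$, so $\int k_n\,d\nu^{\otimes n}=1$. Moreover,
\begin{equation}\label{eq:lim}
\int k_n(v,\cdot)\,d\nu^{\otimes(n-1)}=r(v;\nu)+O(L/n).
\end{equation}
To see this, replace the Dirac masses in $\nu_n$ by $\nu$, one at a time. The first replacement costs $O(L/n)$. In each of the others, the first order term has mean zero and the remainder is $O(L/n^2)$.

Define
\[
\Delta_{n+1}:=k_{n+1}(v_1,\dots,v_{n+1})-\frac1n\sum_{i=2}^{n+1}k_n(v_1,\dots,v_{i-1},v_{i+1},\dots,v_{n+1}).
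\]
Its $\nu^{\otimes(n+1)}$-integral is zero. Removing $v_i$ changes $\nu_{n+1}$ by $\sigma_i/n$, where $\sigma_i:=\nu_{n+1}-\delta_{v_i}$. Also $\sum_{i\ge2}\sigma_i=\delta_{v_1}-\nu_{n+1}$. By Taylor's formula at $\nu_{n+1}$, the average over $i\ge2$ of the values of $r$ is $r+r_1/n^2+O(L/n^3)$. The corresponding average of $r_1$ is $r_1+O(L/n^2)$. Therefore
\[
\Delta_{n+1}=\left(\frac1n-\frac1{n+1}-\frac1{n^2}\right)r_1+O(L/n^3),
\]
and $|\Delta_n|\le C_1L/n^3$ with an absolute constant $C_1$.

For $n>n_0$, let $p_n:=2C_1L/n^3$ and $W_n:=1+\Delta_n/p_n\in[\frac12,\frac32]$. Choose $n_0$ of order $L/\alpha$ such that $|r_1|/n_0\le\alpha/4$ and $p:=\sum_{n>n_0}p_n\le\alpha/4$. Put $p_{n_0}:=1-p$ and $W_{n_0}:=(k_{n_0}-p)/(1-p)$. The bounds on $W_n$ and on $\sum np_n$ follow, and each $W_n$ has integral one. The last identity follows by telescoping and \eqref{eq:lim}.
\end{proof}

We use the Holley--Stroock criterion~\cite{HS} in the following form. Suppose that $\pi$ satisfies $\Var_\pi f\le C_P\int|\nabla f|^2d\pi$, and that $\sup W/\inf W\le R$ for a positive function $W$. Then the probability measure proportional to $W\pi$ satisfies the same inequality with constant $RC_P$. For $\gamma^{\otimes N}$, the constant is $\tau/\lambda$.

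\begin{lemma}[Poincar\'e inequality]\label{lem:gap}
Under (S), if $N\ge C_0\beta^2$, then $\pi_{V_N}$ satisfies the Poincar\'e inequality with constant $2/\Lambda$.
\end{lemma}

The proof is given in the appendix.

\section{Proof of the Main Theorems}\label{sec:proof}

\subsection{Exponential Accuracy of $V_N$}

We prove Theorem~\ref{thm:fixed}(i). The bounds on $A_N$ are in Lemma~\ref{lem:struct}. Identify $\X$ with the ball $\{|g|\le\frac12\}$, and put $W(\g):=e^{-\eps|g_1+\dots+g_N|^2/2}a(\g)$. Then $\pi_{V_N}$ is proportional to $W(g_{x_1},\dots,g_{x_N})\gamma^{\otimes N}$. We show that, for all $\nu\in\mathcal P(\X)$ and $g\in\X$,
\begin{equation}\label{eq:rho}
\rho(g;\nu):=\frac{\int W(g,\cdot)\,d\nu^{\otimes(N-1)}}{r^*(g;\nu)\int W\,d\nu^{\otimes N}}
\quad\text{satisfies}\quad|\rho(g;\nu)-1|\le e^{-N/(100\beta)} .
\end{equation}
The theorem is the case where $\nu$ is the law of $g_x$ under $\gamma$.

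\paragraph{Centering.}
Let $m$ be the mean of $r^*\nu$, and let $\mu$ be the law of $g-m$ under $r^*\nu$. The measure $\mu$ has mean zero and is supported in the ball $\mathcal B:=\X-m$, which contains $0$. We have
\[
\frac\eps2\Big|\sum_ig_i\Big|^2=\frac\eps2\Big|\sum_i(g_i-m)\Big|^2+\beta\sum_im\cdot g_i+\text{constant}.
\]
Recall that $r^*$ is proportional to $e^{-\beta m\cdot g}$ and that $a$ is translation invariant. It follows that $\rho(g;\nu)=R(g-m)/\int R\,d\mu$, where
\[
R(v):=\int e^{-\eps|v+S|^2/2}a(v,\g)\,d\mu^{\otimes k}(\g),\qquad k:=N-1,\quad S:=\sum_{i=1}^kg_i .
\]
If $N\ge C_0\beta\ln(2\beta)$, then $CN^3\delta\le e^{-N/(100\beta)}$, and this number is small. It therefore suffices to prove
\begin{equation}\label{eq:goal}
R(v)=(1+O(N^3\delta))R(0),\qquad v\in\mathcal B .
\end{equation}
We prove this for every mean zero measure $\mu$ on a ball of radius $\frac12$ in $\R^n$. The case of $H$ follows by projecting onto finite-dimensional subspaces, since $a$ is bounded and continuous.

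\paragraph{Removing the first neuron.}
By \eqref{eq:cavity}, $R(v)=(1+O(\delta))\Psi(v)$, where
\[
\Psi(v):=\int e^{-\eps|v+S|^2/2}a(\g)\,\E_{\g}[e^{-u_v}]\,d\mu^{\otimes k}.
\]
Change variables to $\xi:=\eta+\eps S$, so that $u_i=s+(\xi-\eps S)\cdot g_i$. Write
\[
\langle f\rangle:=\iiint f\,e^{-Ns}\,ds\,d\G(\xi)\,d\mu^{\otimes k}(\g).
\]
Completing the square gives
\[
e_v(\xi)\,e^{-Ns}\,d\G(\xi)=e^{-\eps|v+S|^2/2}\,e^{-u_v}e^{-\sum_iu_i}\,d\G(\eta).
\]
Hence, for $f\ge0$,
\begin{align*}
\langle e_vJf\rangle&=\int e^{-\eps|v+S|^2/2}a(\g)\,\E_{\g}[e^{-u_v}f]\,d\mu^{\otimes k},\\
\langle e_vJ^jf\rangle&=\int e^{-\eps|v+S|^2/2}a(\g^j)\,\E_{\g^j}[e^{-u_v}e^{-u_j}f]\,d\mu^{\otimes k}.
\end{align*}
In particular $\Psi(v)=\langle e_vJ\rangle$. Put $\Psi_+:=\Psi(0)+\Psi(v)$. Apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:cavity} to these formulas, both at $v$ and at $0$. This yields
\begin{equation}\label{eq:rel}
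\left\langle(1+e_v)(J+J^j)1_{\{u_j\le1/2\}}\right\rangle\le C\delta\,\Psi_+,\qquad
\left\langle(1+e_v)J^j\right\rangle\le C\Psi_+ .
\end{equation}

\paragraph{Integration by parts.}
Let $\widetilde J:=J\prod_i\chi(u_i)$, which is smooth and has polynomial growth. Take $b(\xi)$ and $b_0(\xi)$ from Lemma~\ref{lem:test}. Integrating by parts in $\xi$ and in $s$, and using $\beta=\eps N$, we obtain
\begin{equation}\label{eq:ward}
\left\langle(\xi\cdot b-\eps\nabla\cdot b-\beta b_0)\widetilde J\right\rangle
=\eps\sum_{j=1}^k\left\langle(g_j\cdot b-b_0)\,\partial_{u_j}\widetilde J\right\rangle .
\end{equation}
By \eqref{eq:t2} and \eqref{eq:rel}, the left hand side is
\[
\Psi(0)-\Psi(v)+O\big((\beta^2+N)\delta\,\Psi_+\big).
\]
On the right hand side, $\partial_{u_j}J=J^j$ implies
\[
\partial_{u_j}\widetilde J=\widetilde J^j+O\left((J+J^j)1_{\{u_j\le1/2\}}\right),\qquad
\widetilde J^j:=J^j\prod_{i\ne j}\chi(u_i).
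\]
By \eqref{eq:t1} and \eqref{eq:rel}, the remainders contribute $O(\beta\delta\,\Psi_+)$ in total.

In the term containing $\widetilde J^j$, substitute $\xi+\eps g_j$ for $\xi$. The Gaussian measure gains the factor $e_{g_j}(\xi)$, and $\widetilde J^j$ no longer depends on $g_j$. We can thus integrate in $g_j$ first and apply \eqref{eq:t3}. Undoing the substitution gives
\[
\left|\left\langle(g_j\cdot b-b_0)\widetilde J^j\right\rangle\right|
\le C\beta^2\delta\left\langle(1+e_v)J^j\right\rangle\le C\beta^2\delta\,\Psi_+ .
\]
Since $\beta\le N$, \eqref{eq:ward} now gives $|\Psi(v)-\Psi(0)|\le CN^3\delta\,(\Psi(v)+\Psi(0))$. This proves \eqref{eq:goal}, and hence \eqref{eq:rho}.

\subsection{Exponential Decay Property}

Suppose that $\pi_V$ satisfies the Poincar\'e inequality with constant $C_P$. The solution of \eqref{eq:KFP} satisfies
\[
\frac d{dt}\int(w-1)^2d\pi_V=-2\int|\nabla w|^2d\pi_V\le-\frac2{C_P}\int(w-1)^2d\pi_V .
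\]
Applying Gronwall's inequality and taking marginals, we get
\begin{equation}\label{eq:decay}
\mathcal E_2(\mu_t|\mu_V)\le\|w(0)\|_{L^\infty}\,e^{-2t/C_P}.
\end{equation}
For $V=V_N$, the oscillation of $\ln W$ is at most $N\beta/8+\beta/2$, so $w(0)\le e^{N\beta}$. By Lemma~\ref{lem:gap}, $\mathcal E_2(\mu_t|\mu_{V_N})\le e^{N\beta-\Lambda t}$. Since $d\mu_{V_N}/d\mu^*\le2$,
\[
\mathcal E_2(\mu_t|\mu^*)\le4\,\mathcal E_2(\mu_t|\mu_{V_N})+2\,\mathcal E_2(\mu_{V_N}|\mu^*).
\]
Together with part (i), this proves Theorem~\ref{thm:fixed}(ii).

\subsection{Lower Bound for Fixed Width}

We prove Theorem~\ref{thm:fixed}(iii). Here $g_x=\pm\frac12$ almost everywhere. Let $t:=\ln(\gamma(x>b)/\gamma(x<b))$, which runs over $\R$ as $b$ varies. The mean of $g_x$ under $\mu_V$ will be a $2\pi i$-periodic function of $t$, whereas its mean under $\mu^*$ is not.

\paragraph{The two means.}
By \eqref{eq:fix}, $m(t):=\int g_x\,d\mu^*$ is the real solution of
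\[
t=\beta m+2\operatorname{artanh}(2m).
\]
For complex $|t|<\beta/8$, Rouch\'e's theorem gives a unique solution in $|m|<\frac14$. Thus $m(t)$ extends holomorphically to this disc. As $|dt/dm|\le\beta+\frac{16}3\le2\beta$ for $|m|\le\frac14$,
\begin{equation}\label{eq:nonper}
|m(t+2\pi i)-m(t)|\ge\pi/\beta
\end{equation}
whenever both points lie in the disc.

Since $U$ depends only on the signs and not on $b$, we have $\int g_x\,d\mu_V=P_1(t)/P_0(t)$, where
\[
P_0(t)=\sum_{j=0}^Nc_je^{jt},\qquad P_1(t)=\sum_{j=0}^Nc_j'e^{jt},\qquad c_j>0,\quad|c_j'|\le c_j/2 .
\]
Let $\Delta:=\sup_{t\in\R}|P_1(t)/P_0(t)-m(t)|\le1$. This is the supremum over $b$ of $|\mu_V(x>b)-\mu^*(x>b)|$.

\paragraph{Choice of a disc.}
The derivative of $\ln P_0$ is increasing on $\R$, with values in $[0,N]$. The interval $(-\beta/8,\beta/8)$ contains at least $\beta/200$ disjoint closed intervals of length $8\pi$. On one of them, with center $t_0$, this derivative increases by at most $200N/\beta$. Let $T$ be the tangent line of $\ln P_0$ at $t_0$. Then $P_0e^{-T}\le L:=e^{800\pi N/\beta}$ on that interval.

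The function $f:=(P_1-mP_0)e^{-T}$ is holomorphic on the disc $|t-t_0|\le4\pi$. Since $|P_0(t)|\le P_0(\Re t)$ and $|P_1(t)|\le P_0(\Re t)/2$, we have $|f|\le L$ on the disc. On its real diameter we have $|f|\le\Delta L$.

\paragraph{Conclusion.}
In the upper half disc, the harmonic measure of the diameter at $t_0+2\pi i$ is $1-\frac4\pi\arctan\frac12>\frac13$. Since $\ln|f|$ is subharmonic, $|f(t_0+2\pi i)|\le\Delta^{1/3}L$. On the other hand, periodicity and \eqref{eq:nonper} give
\[
|f(t_0+2\pi i)|=\left|\frac{P_1(t_0)}{P_0(t_0)}-m(t_0+2\pi i)\right|\ge\frac\pi\beta-\Delta .
\]
Hence $\pi/\beta\le2\Delta^{1/3}L$, and so $\Delta>\beta^{-3}L^{-3}$. This completes the proof of Theorem~\ref{thm:fixed}.

\subsection{Exact Linearization}

Let $r$ satisfy the hypotheses of Lemma~\ref{lem:factory}. Choose the width $n$ with probability $p_n$, and take $U:=-\tau\ln W_n$. The weights do not depend on $\nu$, so this is a random linearized potential. Each $W_n$ has integral one, and therefore
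\begin{equation}\label{eq:real}
d\mu_V=r(h_x;\nu)\,d\gamma,\qquad\text{where $\nu$ is the law of $h_x$ under $\gamma$}.
\end{equation}
By the Holley--Stroock criterion and \eqref{eq:decay}, each component $V^{(n)}$ satisfies
\begin{equation}\label{eq:comp}
\mathcal E_2\big(\mu_t^{(n)}\big|\mu_{V^{(n)}}\big)\le R\,e^{-2\lambda t/(\tau R)},\qquad R:=4\alpha'/\alpha .
\end{equation}
By joint convexity, a bound that holds for all components also holds for the mixture.

\paragraph{Smooth convex losses.}
By Lemma~\ref{lem:smooth}, we may take $r=r^*$. Then \eqref{eq:real} and \eqref{eq:comp} prove Theorem~\ref{thm:exact}(i).

\paragraph{The squared loss.}
We use $V_N$ with high probability, and represent only the remaining error by Lemma~\ref{lem:factory}. Let $p:=e^{-N/(500\beta)}$, so that $|\rho-1|\le p^5$ by \eqref{eq:rho}. Define
\[
r:=r^*\left(\rho+\frac{1-\rho}p\right),\qquad\text{so that}\qquad(1-p)\,\rho\,r^*+p\,r=r^* .
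\]
Then $\int r\,d\nu=1$ and $|r/r^*-1|\le p^4\le\frac12$. We may therefore take $\alpha=\frac12e^{-\beta/2}$ and $\alpha'=\frac32e^{\beta/2}$.

We estimate the derivatives of $r$. Changing one argument of $W$ changes its value by a factor of at most $e^\beta$. Thus the ratio of the two integrals in \eqref{eq:rho} lies in $[e^{-\beta},e^\beta]$. Moreover, the $j$th derivative in $\nu$ of either integral is at most $(2Ne^\beta)^j$ times that integral. With Lemma~\ref{lem:smooth}, this gives $\|\rho(g;\cdot)\|_5\le(Ne^\beta)^C$.

For $0<p\le1$ we have the interpolation inequality
\[
\|f\|_4\le C\left(p^{-4}\|f\|_0+p\|f\|_5\right).
\]
Indeed, the Taylor polynomial of degree four of $t\mapsto f(\nu+t(\nu'-\nu))$ is bounded by $\|f\|_0+p^5\|f\|_5$ on $[0,p]$. This bounds its coefficients, and the mixed derivatives follow by polarization. Taking $f=1-\rho(g;\cdot)$ gives $\|r(g;\cdot)\|_4\le(Ne^\beta)^C$. Hence Lemma~\ref{lem:factory} represents $r$ with mean width at most $(Ne^\beta)^C$.

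Use this representation with probability $p$, and use $V_N$ with probability $1-p$. The resulting $\mu_V$ has density $(1-p)\rho r^*+pr=r^*$ with respect to $\gamma$. Thus $\mu_V=\mu^*$. The mean width is at most
\[
N+e^{-N/(500\beta)}(Ne^\beta)^C\le N+1,
\]
because $N\ge C_0\beta^2$.

In \eqref{eq:comp} we now have $R=12e^\beta$. So every component, including $V_N$, satisfies the bound $e^{N\beta-\Lambda t/6}$, and so does $\mathcal E_2(\mu_t|\mu^*)$. Finally, \eqref{eq:fix} gives
\[
\mathcal F(\mu)-\mathcal F(\mu^*)=\frac12\left|\int(h_x-Y)\,d(\mu-\mu^*)\right|^2+\tau\,\mathcal E_1(\mu|\mu^*)\le(M+\tau)\,\mathcal E_2(\mu|\mu^*).
\]
This proves Theorem~\ref{thm:exact}(ii).

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of the Poincar\'e Inequality}

Functional inequalities for $\pi_{V_N^0}$ that are uniform in $N$ are known under smoothness assumptions~\cite{Kook,CNZ}. We give a direct proof of the form stated in Lemma~\ref{lem:gap}. It squares the generator of a Glauber dynamics as in~\cite{BCDP}, and uses positive definiteness of the interaction in the spirit of~\cite{KKO}.

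We first work under $\pi_{V_N^0}$. Let $\E_i$ be the conditional expectation given all variables except $x_i$. For $f\in L^2$, put $Q_if:=f-\E_if$ and $v_i:=\E_i[(Q_if)g_{x_i}]\in H$. Note that $\E|v_i|^2\le\E(Q_if)^2$.

\paragraph{An estimate for two neurons.}
We claim that, for $i\ne j$,
\begin{equation}\label{eq:two}
\E[Q_if\,Q_jf]\ge\eps\,\E[v_i\cdot v_j]-C\eps^2\,\E\left[(Q_if)^2+(Q_jf)^2\right].
\end{equation}
Condition on all variables except $(x,y):=(x_i,x_j)$. In this paragraph, expectations and $L^2$ norms refer to this conditional law. It is proportional to $e^{-\eps g_x\cdot g_y}$ times a product measure. Hence its density with respect to the product of its marginals is $1+k$, with $|k|\le C\eps$.

The function $k$ has mean zero in each variable, and $k=\ln(1+k)+O(\eps^2)$. Also $\ln(1+k)+\eps g_x\cdot g_y$ is a sum of functions of one variable. Centering in both variables therefore gives
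\[
k(x,y)=-\eps\,(g_x-\E g_x)\cdot(g_y-\E g_y)+O(\eps^2).
\]
Since $k$ is small, the sums of functions of one variable form a closed subspace of $L^2$. Projecting onto it, write $f-\E f=f_1(x)+f_2(y)+f_3$, where $f_1$ and $f_2$ are centered and $\E[f_3|x]=\E[f_3|y]=0$. Then
\[
Q_if=f_1-\E[f_1|y]+f_3,\qquad Q_jf=f_2-\E[f_2|x]+f_3 .
\]
We have $\|\E[f_1|y]\|\le C\eps\|f_1\|$, and similarly for $f_2$. Thus $L:=\|f_1\|+\|f_2\|+\|f_3\|$ is at most $C(\|Q_if\|+\|Q_jf\|)$, and
\begin{align*}
\E[Q_if\,Q_jf]&=\|f_3\|^2-\E[f_1f_2]+O(\eps^2L^2)\\
&=\|f_3\|^2+\eps\,\E[f_1g_x]\cdot\E[f_2g_y]+O(\eps^2L^2).
\end{align*}
Furthermore, $\|v_i-\E[f_1g_x]\|\le C\eps L+\|f_3\|$, and similarly for $v_j$. Replacing the middle term by $\eps\E[v_i\cdot v_j]$ therefore costs at most
\[
C\eps L(\eps L+\|f_3\|)\le\|f_3\|^2+C\eps^2L^2 .
\]
Averaging over the other variables proves \eqref{eq:two}.

\paragraph{Summation over the pairs.}
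Let $Q:=\sum_iQ_i$. Since $\sum_{i\ne j}v_i\cdot v_j\ge-\sum_i|v_i|^2$, \eqref{eq:two} gives
\[
\E(Qf)^2\ge(1-\eps-CN\eps^2)\sum_i\E(Q_if)^2\ge\frac12\E[f\,Qf],
\]
where we used $N\eps^2=\beta^2/N\le1/C_0$. The operator $Q$ is bounded, self-adjoint and non-negative, and its kernel consists of the constants. The spectral theorem yields
\[
\Var f\le2\sum_i\E(Q_if)^2 .
\]
The conditional law of $x_i$ has a density with respect to $\gamma$ whose logarithm has oscillation at most $\beta/2$. By the Holley--Stroock criterion, $\E_i(Q_if)^2\le\tau\lambda^{-1}e^{\beta/2}\,\E_i|\nabla_{x_i}f|^2$. Hence $\pi_{V_N^0}$ has Poincar\'e constant at most $2\tau\lambda^{-1}e^{\beta/2}$. Since $1\le A_N\le e^{\beta/2}$, a second use of the criterion gives the constant $2\tau\lambda^{-1}e^\beta=2/\Lambda$ for $\pi_{V_N}$. \qed

\end{document}
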